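\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\Za}{\mathcal{Z}}

\begin{document}

\title{Random Walks with an Elastic Barrier and the Anomalous Long Time Error of Sequential Monte Carlo Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential Monte Carlo (Fleming--Viot) sampler of a random walk that drifts towards a partially absorbing barrier. For every strength of the barrier we find the leading term, with its constant, of the stationary bias of the $N$-particle estimate of the absorption rate. As the barrier gets stronger, this bias passes from order $1/N$ to order $N^{-s}$, with an exponent that takes every value in $]0,1[$, and then to order $(\log N)^{-2}$. In the intermediate phase, $N\gg t^{1/s}$ particles are necessary and sufficient to estimate the survival probability at time $t$. At the critical scale the estimate has an explicit limit law with infinite variance, in place of the usual lognormal one. These results establish, for a population of fixed size, the pushed, semi-pushed and pulled scalings predicted for noisy travelling fronts.
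\end{abstract}

\section{Introduction}

The probability that a Markov chain avoids an absorbing barrier for a long time can be estimated by importance sampling (IS), or by a sequential Monte Carlo (SMC) method in which every absorbed particle is replaced by a copy of a survivor. Del Moral and Jasra~\cite{dj} compared these methods for the symmetric random walk on an interval, by computing their limiting variances as the number $N$ of particles grows. They found that the relative variance is exponential in the time horizon for IS and linear for SMC. They also pointed to the opposite order of limits, with $N$ fixed and the horizon tending to infinity~\cite{wl}, as a more complete but harder way to compare algorithms.

That order of limits is the relevant one when the particles are used to compute an absorption rate or a ground state energy. Time averaging removes the statistical error and leaves a systematic one, called the population control bias. For sufficiently stable models the bias is $O(1/N)$, and a number of particles proportional to the horizon controls the normalizing constant. See~\cite{rousset,cdg,bdd}, and~\cite{jr,ccjs} for recent time uniform estimates. Yet simulations of large quantum systems display slower and apparently non-universal powers of $N$~\cite{byp}. We ask here when the limiting variance stops describing the long time error, and what replaces it.

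We answer both questions for the unfavourable gambler's ruin with an elastic barrier~\cite{feller}. As in the soft obstacle model of~\cite{dj}, the walk is reflected at the boundary and killed there at some rate. We leave this rate as a parameter. The particle sampler turns out to have three phases, and the limiting variance gives the right answer in only one of them.

These phases come from the analogy between Fleming--Viot systems and travelling fronts~\cite{gj,bd26}. For pulled fronts, Brunet and Derrida~\cite{bd97} predicted a correction of order $(\log N)^{-2}$. It was proved for branching systems with rank-based selection~\cite{bg} and for the noisy KPP equation~\cite{mmq}; see also~\cite{maillard}. Those proofs use comparison principles which the Fleming--Viot system lacks. For that system the same correction is predicted in~\cite{bd26} by a cut-off approximation. The closest rigorous results that we know concern ergodicity~\cite{at} and convergence to the minimal quasi-stationary distribution~\cite{cv,tough}.

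The intermediate, semi-pushed, class of fronts was discovered by Birzu, Hallatschek and Korolev~\cite{bhk}, who obtained its exponents by heuristic and numerical arguments. Tourniaire~\cite{tourniaire} proved the corresponding stable limit theorem for a branching Brownian motion, in which particles do not interact and the population size is free. To our knowledge, the semi-pushed correction has not previously been derived in the stationary regime of an interacting system of fixed size.

Our proofs apply the generator of the particle system to two classical kinds of test function. The first is the logarithm of an exponentially weighted sum, used as the position of a front in~\cite{bdmm}. The second is McKean's product over the particles~\cite{mckean}. The difficulty is that the branching rate is produced by the particles themselves. We overcome it with a monotonicity property of the weighted empirical measure, and by showing that the branching rate decorrelates from the rare particles that cause the bias.

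Section~\ref{sec:not} fixes the notation and section~\ref{sec:model} describes the model. The samplers and the two main theorems are presented in section~\ref{sec:alg}. Section~\ref{sec:w} contains the estimates on weighted empirical measures, and the theorems are proved in section~\ref{sec:err}. Two auxiliary propositions are proved in the appendix.

\section{Notation}\label{sec:not}

The state space is $S=\{0,1,2,\ldots\}$. We write $\nu(f)=\sum_x\nu(x)f(x)$ for a measure $\nu$ on $S$. The uniform norm of a function is $\Vert f\Vert$, and the $L^2$ norm of a random variable is $\Vert\cdot\Vert_2$. The letters $c,C$ denote positive constants that depend only on the parameters $(a,b,\kappa)$ of the model, unless an index indicates otherwise. We write $x_N\sim y_N$ when $x_N/y_N\to1$, and $x\asymp y$ when $cy\le x\le Cy$.

\section{Description of the models}\label{sec:model}

\subsection{A random walk with an elastic barrier}

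Fix $0<a<b$ and $\kappa>0$. The walk $X_t$ has generator $L$ and is killed at rate $V$, where
$$
Lf(x)=a\,[f(x+1)-f(x)]+b\,1_{x>0}\,[f(x-1)-f(x)]\quad\mbox{and}\quad V=\kappa\,1_{\{0\}}.
$$
The choice $\kappa=b$ is a hard barrier at $-1$. When $\kappa<b$, an attempt to leave $S$ is fatal with probability $\kappa/b$. Let $T$ be the killing time, and set
$$
\Za_t:=\PP(T>t),\qquad \lambda:=-\lim_{t\to\infty}t^{-1}\log\PP(T>t\mid X_0=0),\qquad \kappa_c:=b-\sqrt{ab}.
$$
We call the barrier \emph{strong} when $\kappa\ge\kappa_c$. In that case $\lambda=(\sqrt b-\sqrt a)^2$.

We call the barrier \emph{weak} when $\kappa<\kappa_c$. We then define $r>1$ and $s>0$ by
\begin{equation}\label{def-s}
r:=\frac{b}{b-\kappa}\quad\mbox{and}\quad r^{2+s}=\frac ba .
\end{equation}
As $\kappa$ increases from $0$ to $\kappa_c$, the exponent $s$ decreases from $\infty$ to $0$. The ground state and the quasi-invariant distribution are
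$$
\varphi(x)=r^x\quad\mbox{and}\quad \eta_\infty(x)=(1-r^{-1-s})\,r^{-(1+s)x}.
$$
They satisfy $(L-V)\varphi=-\lambda\varphi$ and $\eta_\infty(L-V)=-\lambda\eta_\infty$, with
$$
\lambda=a+b-ar-b/r=\kappa\,\eta_\infty(0).
$$
We set $m:=\eta_\infty(\varphi)$. Note that $\eta_\infty(\varphi^p)<\infty$ exactly when $p<1+s$.

The Doob $\varphi$-process is the reflected walk with rates $ar$ upwards and $b/r$ downwards. Let $L^\varphi$ be its generator and $P_t$ its semigroup, which preserves nondecreasing functions. Its reversible law is
$$
\mu(x):=\eta_\infty(x)\varphi(x)/m=(1-r^{-s})\,r^{-sx}.
$$
It is an $M/M/1$ queue, with spectral gap $\gamma:=(\sqrt{b/r}-\sqrt{ar})^2$~\cite{km}. Thus
\begin{equation}\label{gap}
\mu(f)=0\ \Longrightarrow\ \mu((P_tf)^2)\le e^{-2\gamma t}\mu(f^2).
\end{equation}
Our estimates are expressed through the nondecreasing concave function $\varepsilon(y):=\mu(1\wedge y\varphi)$. It equals $1$ for $y\ge1$. For $y\le1$, geometric sums give
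\begin{equation}\label{eps}
\varepsilon(y)\asymp y^s\ \ (s<1),\qquad \varepsilon(y)\asymp y\log(2/y)\ \ (s=1),\qquad \varepsilon(y)\asymp y\ \ (s>1).
\end{equation}
We write $\varepsilon_N:=\varepsilon(1/N)$.

\subsection{A branching random walk without barrier}

Suppose that the barrier is weak. Consider particles on $\ZZ$ that jump up at rate $a$, jump down at rate $b$, and split in two at rate $\lambda$. Start with one particle at $0$. The sum $W_t$ of $r^x$ over the positions $x$ at time $t$ is a positive martingale. Let $W$ be its limit, and set
$$
\omega(y):=\EE(e^{-yW}),\qquad u:=1-\omega,\qquad \Theta(y):=\sum_{x\in S}\eta_\infty(x)\,u(r^xy)^2 .
$$

\begin{prop}\label{prop-wave}
We have $\EE(W)=1$, so that $u(y)\le 1\wedge y$. For every $y>0$,
\begin{align}
&a\,\omega(ry)+b\,\omega(y/r)-(a+b)\,\omega(y)=\lambda\,\omega(y)\,u(y),\label{w1}\\
&b\,[u(y/r)-u(y)/r]=\kappa\,\Theta(y)\quad\mbox{and}\quad\Theta(y)\le m\,y\,\varepsilon(y),\label{w2}\\
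&(1+\lambda u(y)/b)\,\omega(y)\le\omega(y/r)\quad\mbox{and}\quad\omega(y)\le C(1+y)^{-c},\label{w3}\\
&\left|u(y)+y\,\omega'(y)/\omega(y)\right|\le C\,y\,\varepsilon(y).\label{w4}
\end{align}
\end{prop}

The proof is in the appendix. When $s<1$, we also define, for $y>0$ and $\mathrm{Re}\,\zeta<1+s$,
$$
H(y):=\eta_\infty(0)\sum_{k\in\ZZ}\frac{u(r^ky)^2}{(r^ky)^{1+s}},\qquad
\Ka(\zeta,y):=\frac{\lambda}{m^{1+s}}\int_0^\infty H\Big(\frac z{my}\Big)\,z^{s-\zeta}e^{-z}\,dz .
$$
Both functions are continuous and invariant under $y\mapsto ry$. Hence $H$ and $\Ka(0,\cdot)$ lie between two positive constants. Bounding the terms with $k<0$ gives
\begin{equation}\label{theta-H}
0\le y^{1+s}H(y)-\Theta(y)\le Cy^2 .
\end{equation}

\section{Sampling algorithms}\label{sec:alg}

\subsection{The reflected importance sampler}

This scheme estimates $\Za_t$ by averaging $\exp(-\int_0^tV(Y^i_v)dv)$ over $N$ independent walks $Y^i$ with generator $L$. By the ergodic theorem, the estimate decays almost surely at rate $\kappa(1-a/b)$, which is larger than $\lambda$. Its long time error therefore does not depend on $N$.

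\subsection{The particle sampler}

Let $N\ge2$. The particles $\xi_t=(\xi^i_t)_{1\le i\le N}$ move as independent copies of $X$. A killed particle jumps at once to the position of one of the other $N-1$, chosen uniformly. Let $\eta^N_t$ be the empirical measure and $J_t$ the number of killings up to time $t$. The usual unbiased estimate of $\Za_t$ is
$$
\Za^N_t:=(1-1/N)^{J_t}.
$$

\begin{prop}\label{prop-erg}
For every $N\ge2$ the chain $\xi_t$ is irreducible and positive recurrent.
\end{prop}

For the hard barrier this is due to~\cite{at}. A proof for all $\kappa$ is in the appendix. It follows that $J_t/(Nt)$ converges almost surely to the stationary killing rate
$$
\lambda_N:=\EE(\eta^N(V)).
$$
The population control bias is $\lambda_N-\lambda$. Our first result identifies it for all values of the parameters.

\begin{theorem}\label{th-bias}
Let $N\to\infty$. For a weak barrier, with $s$ as in (\ref{def-s}),
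$$
\lambda_N-\lambda\ \sim\
\begin{cases}
\displaystyle\lambda\,\Big(\frac{\eta_\infty(\varphi^2)}{m^2}-1\Big)\,\frac1N&\mbox{if }s>1,\\[3mm]
\displaystyle\lambda\,\frac{r-1}{(r+1)\log r}\,\frac{\log N}N&\mbox{if }s=1,\\[3mm]
\Ka(0,N)\,N^{-s}&\mbox{if }0<s<1.
\end{cases}
$$
For a strong barrier,
$$
\lambda_N-\lambda\ \sim\ \frac{\pi^2\sqrt{ab}\,\log^2(b/a)}{(\log N)^2}\times
\begin{cases}1/16&\mbox{if }\kappa=\kappa_c,\\ 1/4&\mbox{if }\kappa>\kappa_c.\end{cases}
$$
\end{theorem}

The proof is given in sections~\ref{sec:weak} and~\ref{sec:strong}. The last case includes the hard barrier. We do not address the next term, of order $\log\log N/(\log N)^3$, that the theory of~\cite{bdmm} suggests there.

Theorem~\ref{th-bias} can be compared with the limiting variance. Almost surely, $e^{\lambda t}\Za_t^N$ decays at rate
$$
-N\log(1-1/N)\,\lambda_N-\lambda=\lambda_N-\lambda+\frac{\lambda}{2N}+o(1/N).
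$$
For a weak barrier and $X_0\sim\eta_\infty$, the central limit theorem of~\cite{cdgr} gives the limiting relative variance
$$
\lambda t+2\lambda\int_0^t\mathrm{Var}_{\eta_\infty}\big(\varphi P_v(1/\varphi)\big)\,dv .
$$
When $s>1$, the decay rate is therefore equivalent to $1/(2N)$ times the variance per unit time, as a lognormal limit~\cite{bdd} would suggest. When $s<1$, both the scale and the limit law are different.

\begin{theorem}\label{th-law}
Suppose that $0<s<1$ and that the initial particles are independent with law $\eta_\infty$, so that $\Za_t=e^{-\lambda t}$. Let $N\to\infty$, with a horizon $t$ depending on $N$.
\begin{enumerate}
\item If $t/N^s\to0$, then $\Za^N_t/\Za_t\to1$ in probability. If $t/N^s\to\infty$, then $\Za^N_t/\Za_t\to0$ in probability.
\item Suppose that $t/N^s\to\tau\in\,]0,\infty[$ and that $\log N\to\log y$ modulo $\log r$. Then $\Za^N_t/\Za_t$ converges in law to a positive variable $Z$ with
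$$
\EE(Z^\zeta)=\exp\Big(-\tau\,\frac{\zeta\,\Ka(\zeta,y)}{\Gamma(1-\zeta)}\Big)\qquad(\mathrm{Re}\,\zeta<1+s).
$$
In particular $\EE(Z)=1$ and $\EE(Z^{1+s})=\infty$.
\end{enumerate}
\end{theorem}

The proof is given in section~\ref{sec:law}.

\section{Weighted empirical measures}\label{sec:w}

\subsection{Evolution equations}

Let $n_0$ be the number of particles at $0$, and put
$$
\beta:=\frac{\kappa\,n_0}{N-1}=\frac N{N-1}\,\eta^N(V)\le2\kappa .
$$
On symmetric functions, the generator $\La$ of the particle system has two parts. In the \emph{mutation} part, every particle moves according to $L$. In the \emph{selection} part, for every $j$, one particle is moved from $0$ to $\xi^j$ at rate $\beta$.

Let $\psi$ be a function on $S$ with $\psi(0)=1$ and $1\le\psi(x+1)/\psi(x)\le K$. We define
$$
F:=\sum_i\psi(\xi^i)\ge N,\qquad w_i:=\frac{\psi(\xi^i)}F,\qquad w:=\sum_iw_i\,\delta_{\xi^i},\qquad R:=\sum_iw_i^2\ge\frac1N,
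$$
and the local energy $\Ea:=V-L\psi/\psi$.

\begin{lemma}\label{lem-log}
There is a function $I$ of the configuration, with $0\le I\le C_KR$, such that under the stationary law
\begin{equation}\label{logsum}
0\le\EE(w(\Ea))+\EE(I)-\lambda_N\le2\kappa/N .
\end{equation}
If in addition $\psi(x+1)/\psi(x)\ge\sqrt{b/a}$ for all $x$, then $I\ge c_KR$.
\end{lemma}

\begin{proof}
We have $\La F=\kappa n_0-Fw(\Ea)+\beta(F-N)=\beta(F-1)-Fw(\Ea)$. With $h(y)=y-\log(1+y)$, this gives
$$
\La\log F=\beta\,(1-1/F)-w(\Ea)-I,
$$
where
$$
I:=\sum_i\big[a\,h(w_i\delta_i^+)+b\,1_{\xi^i>0}\,h(w_i\delta_i^-)+\beta\,h(w_i-1/F)\big],\qquad\delta_i^\pm:=\frac{\psi(\xi^i\pm1)}{\psi(\xi^i)}-1 .
$$
The bounds on $I$ hold because $h(y)$ is comparable to $y^2$ on $[1/K-1,K]$.

The function $\log F$ has bounded jumps, and the jump rates are bounded. So $\log F_1-\log F_0$ is an integrable difference of two variables with the same law, and it has mean zero. Hence $\EE(\La\log F)=0$. Finally, $\lambda_N=(1-1/N)\EE(\beta)$ and $F\ge N$.
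\end{proof}

From here to the end of section~\ref{sec:law}, the barrier is weak and $\psi=\varphi$. The next lemma shows that $w$ follows the Doob process up to an error of order $R$. On monotone functions, the main part of this error has a sign.

\begin{lemma}\label{lem-gen}
For bounded $f$, both $|\La w(f)-w(L^\varphi f)|\le C\Vert f\Vert R$ and
$$
\La(w(f)^2)-2w(f)\La w(f)\le C\Vert f\Vert^2R
$$
hold. If $f$ is also nonnegative and nondecreasing, then
\begin{equation}\label{mono}
\La w(f)\le w(L^\varphi f)+2\kappa\,w(f)/F .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $f(0)=0$. Put $g=f-w(f)$. Moving a particle from $x$ to $y$ changes $w(f)$ by
\begin{equation}\label{incr}
\frac{A}{F+D}=\frac AF-\frac{AD}{F(F+D)},\qquad A:=(\varphi g)(y)-(\varphi g)(x),\quad D:=\varphi(y)-\varphi(x).
\end{equation}
We first sum the terms $A/F$ with their rates. Since $L(\varphi g)=\varphi L^\varphi f+(V-\lambda)\varphi g$ and $w(g)=0$, mutation contributes $w(L^\varphi f)-\kappa n_0w(f)/F$. Selection contributes $\beta Nw(f)/F$. The total is $w(L^\varphi f)+\beta w(f)/F$.

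When particle $i$ moves or is copied, we have $|A|\le C\Vert f\Vert Fw_i$, $|D|\le CFw_i$ and $F+D\ge F/r$. Together with $1/F\le R$, this proves the first two assertions.

Now let $f$ be nondecreasing. We show that the last terms in (\ref{incr}) have a nonpositive sum. For a mutation from $x=\xi^i$, we have $A=Dg(x)+\varphi(y)(f(y)-f(x))$. Hence $AD\ge D^2g(x)$, and
$$
\frac{AD}{F(F+D)}\ge w_i\,g(\xi^i)\,\frac{w_i(\delta_i^\pm)^2}{1+w_i\delta_i^\pm}.
$$
Here $\delta_i^+=r-1$, and we take $\delta_i^-=(1/r-1)1_{\xi^i>0}$. For a selection of $\xi^i$, we have $A\ge(\varphi g)(\xi^i)$ because $g(0)\le0$. Hence
$$
\frac{AD}{F(F+D)}\ge w_i\,g(\xi^i)\,\frac{\varphi(\xi^i)-1}{F+\varphi(\xi^i)-1}.
$$
For each of the three types of jump, the last factor is a nondecreasing function of $\xi^i$. The function $g$ is nondecreasing and $w(g)=0$. By Chebyshev's association inequality, each of the three sums over $i$ is nonnegative.
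\end{proof}

\subsection{Some quantitative estimates}

Until the end of section~\ref{sec:law}, $N$ is large and the law of $\xi_0$ is either the stationary law or $\eta_\infty^{\otimes N}$. All estimates are uniform over $0\le t\le N$. A subscript $t$ or $v$ denotes evaluation at that time. We set $f_N:=\varepsilon(\varphi/N)$.

\begin{prop}\label{prop-est}
For every bounded, nonnegative and nondecreasing $f$,
\begin{equation}\label{dom}
\EE(w_t(f))\le C\mu(f).
\end{equation}
Furthermore,
\begin{equation}\label{L2}
\EE(R_t)\le C\varepsilon_N\quad\mbox{and}\quad\Vert N/F_t-1/m\Vert_2^2+\Vert\beta_t-\lambda\Vert_2^2\le C\varepsilon_N\log N .
\end{equation}
Finally,
\begin{equation}\label{decor}
\EE\big(|\beta_t-\lambda|\,w_t(f_N)\big)=
\begin{cases}o(\varepsilon_N)&\mbox{if }t\ge\log N,\\ O(\varepsilon_N\log N)&\mbox{otherwise}.\end{cases}
\end{equation}
\end{prop}

\begin{proof}[Proof of (\ref{dom})]
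Apply (\ref{mono}) to the nondecreasing functions $P_vf$. This gives
\begin{equation}\label{cond}
\EE(w_t(f)\mid\xi_{t-v})\le e^{2\kappa v/N}\,w_{t-v}(P_vf)\qquad(0\le v\le t).
\end{equation}
For independent initial particles, take $v=t$ and use $w_0(g)\le\eta^N_0(\varphi g)$ for $g\ge0$. We get $\EE(w_t(f))\le e^{2\kappa}m\,\mu(f)$.

In the stationary case, put $\nu=\EE(w)$ and $\bar\nu(x)=\nu([x,\infty[)$. Apply (\ref{mono}) to $f=1_{]x,\infty[}$. Since $F\ge N\vee r^{x+1}$ whenever $w(f)>0$, we find
$$
\frac br\,\nu(x+1)\le ar\,\nu(x)+\frac{2\kappa\,\bar\nu(x+1)}{N\vee r^{x+1}} .
$$
Summing over $x\ge y$ yields
$$
(1-Cd_y)\,\bar\nu(y+1)\le r^{-s}\,\bar\nu(y)\quad\mbox{with}\quad d_y:=\sum_{x\ge y}\frac1{N\vee r^{x+1}} .
$$
As $\sum_yd_y\le C(\log N)^2/N$, we obtain $\bar\nu(y)\le2r^{-sy}=2\mu([y,\infty[)$ for large $N$.
\end{proof}

\begin{proof}[Proof of (\ref{L2})]
The first bound follows from $R\le w(1\wedge\varphi/N)$ and (\ref{dom}).

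Next let $\Vert f\Vert\le1$ and $\mu(f)=0$. Set $t_N=\gamma^{-1}\log N$, $t_0=(t-t_N)_+$ and $G_v=w_v(P_{t-v}f)$. Lemma~\ref{lem-gen} gives $\frac d{dv}\EE(G_v^2)\le C\varepsilon_N$, so that
$$
\EE(w_t(f)^2)\le\EE(G_{t_0}^2)+C\varepsilon_N\log N .
$$
Suppose that $t\ge t_N$, which we may assume in the stationary case. By (\ref{gap}), $(P_{t_N}f)^2\le1\wedge CN^{-2}\varphi^s$. Then (\ref{dom}) gives $\EE(G_{t_0}^2)\le C/N$.

Suppose instead that $t<t_N$ and the initial particles are independent. Then $|G_0|\le1\wedge|\eta^N_0(\varphi P_tf)|$, and $\eta_\infty(\varphi P_tf)=0$. Truncating the summands at $\varphi\le N$, we get
$$
\EE(G_0^2)\le N\eta_\infty(\varphi>N)+N^{-1}\eta_\infty(\varphi^21_{\varphi\le N})+\eta_\infty(\varphi1_{\varphi>N})^2\le C\varepsilon_N .
$$
In both cases $\EE(w_t(f)^2)\le C\varepsilon_N\log N$.

We apply this to $1/\varphi-1/m$ and to $(V-\lambda)/\varphi$, which are bounded and $\mu$-centred. It remains to note that $N/F=w(1/\varphi)$, that $|\beta-\eta^N(V)|\le C/N$, and that
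$$
\frac{\eta^N(V)-\lambda}m=w\Big(\frac{V-\lambda}\varphi\Big)-(\eta^N(V)-\lambda)\Big(\frac NF-\frac1m\Big).
$$
\end{proof}

\begin{proof}[Proof of (\ref{decor})]
The idea is that, over a short time window, $\beta$ is almost predictable while the contribution of distant particles is forgotten.

Put $\sigma_N^2=\mu(f_N^2)$. By (\ref{eps}) and geometric sums, $\mu(f_N)\le C\varepsilon_N\log N$. With (\ref{dom}), this proves the second case of (\ref{decor}). The same sums give $\sigma_N^2\le CN^{-s}$ if $s\le1$, and $\sigma_N^2\le CN^{-1-c}$ if $s>1$.

Let $t\ge\log N$, $v\le t$ and $\widehat\beta=\EE(\beta_t\mid\xi_{t-v})$. We claim that
\begin{equation}\label{chaos}
\Vert\beta_t-\widehat\beta\Vert_2\le Ce^{Cv}N^{-1/2}.
\end{equation}
For $\Vert f\Vert\le1$ we have $\La\eta^N(f)=\eta^N(Lf)+\beta\,(\eta^N(f)-f(0))$. The martingale part of $\eta^N(f)$ has variance at most $Cv/N$ after time $v$. Run two independent systems from the same configuration. Let $d(v)$ be the supremum, over $\Vert f\Vert\le1$, of the $L^2$ distance between their values of $\eta^N_v(f)$. Then $d(v)\le C\sqrt{v/N}+C\int_0^vd$, and Gronwall's lemma gives (\ref{chaos}).

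The functions $f_N^2$ and $(P_vf_N)^2$ are nondecreasing. So Jensen's inequality, (\ref{dom}), (\ref{cond}) and (\ref{gap}) give
$$
\Vert w_t(f_N)\Vert_2\le C\sigma_N,\qquad\Vert\EE(w_t(f_N)\mid\xi_{t-v})\Vert_2\le C\big(\mu(f_N)+e^{-\gamma v}\sigma_N\big).
$$
Write $|\beta_t-\lambda|\le|\beta_t-\widehat\beta|+|\widehat\beta-\lambda|$, and note that $\Vert\widehat\beta-\lambda\Vert_2\le\Vert\beta_t-\lambda\Vert_2$. By the Cauchy--Schwarz inequality, the left side of (\ref{decor}) is at most
$$
Ce^{Cv}N^{-1/2}\sigma_N+C\sqrt{\varepsilon_N\log N}\,\big(\varepsilon_N\log N+e^{-\gamma v}\sigma_N\big).
$$
This is $o(\varepsilon_N)$ for the following choices of $v$. If $s>1$, take $v=0$. If $s=1$, take $v=\log\log\log N$. If $s<1$, take $v=\gamma^{-1}\log\log N$.
\end{proof}

\section{Error analysis}\label{sec:err}

\subsection{The weak barrier}\label{sec:weak}

For $\theta>0$, define the following functions of the configuration:
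$$
\Pi_\theta:=\prod_i\omega(\theta\varphi(\xi^i))\quad\mbox{and}\quad U_\theta:=\sum_iu(\theta\varphi(\xi^i)).
$$

\begin{lemma}\label{lem-prod}
For every configuration,
\begin{equation}\label{prod}
\omega(\theta)\,\La\Pi_\theta=\Pi_\theta\,\big[-(\beta-\lambda)\,U_\theta+(N-1)\,\beta\,\Theta(\theta)+u(\theta)\,(\beta-\lambda U_\theta)\big].
\end{equation}
\end{lemma}

\begin{proof}
Use (\ref{w1}), and subtract the downward jumps that are suppressed at $0$. The mutation part of $\La\Pi_\theta$ is then
$$
\Pi_\theta\,\big[\lambda U_\theta-n_0\,b\,(u(\theta)-u(\theta/r))/\omega(\theta)\big].
$$
The selection part is $\Pi_\theta\,\beta\,(Nu(\theta)-U_\theta)/\omega(\theta)$. Write $\beta N=\kappa n_0+\beta$ and $\kappa=b(1-1/r)$. After multiplication by $\omega(\theta)/\Pi_\theta$, the terms in $n_0$ add up to $n_0\,b\,[u(\theta/r)-u(\theta)/r]$. By (\ref{w2}), this equals $(N-1)\beta\,\Theta(\theta)$.
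\end{proof}

We shall integrate (\ref{prod}) against $d\theta/\theta$. The next lemma treats its three terms.

\begin{lemma}\label{lem-int}
For every configuration,
\begin{align}
&\int_0^\infty\big|\Pi_\theta U_\theta+\theta\,\partial_\theta\Pi_\theta\big|\,\frac{d\theta}\theta\le C\,w(f_N),\label{i1}\\
&\int_0^\infty\frac{u(\theta)}{\omega(\theta)}\,\Pi_\theta\,(1+U_\theta)\,\frac{d\theta}\theta\le\frac CN .\label{i2}
\end{align}
For the configuration $\xi_t$, we have $\Pi_{z/N}\to e^{-mz}$ in probability for each $z>0$, and
\begin{align}
&\EE\int_0^\infty\Theta(\theta)\,\big|(N-1)\beta\,\Pi_\theta-N\lambda e^{-mN\theta}\big|\,\frac{d\theta}\theta=o(\varepsilon_N),\label{i3}\\
&\EE\int_0^\infty u(\theta)\,\Pi_\theta\,(\beta-\lambda U_\theta)\,\frac{d\theta}\theta=o(1/N).\label{i4}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{w3}), we can fix $\delta>0$ such that $\omega(\delta z)^{1/\delta}\le C(1+z)^{-8}$. The function $-\log\omega$ is concave and vanishes at $0$. Hence $\omega(pz)\le\omega(\delta z)^{p/\delta}$ for $p\le\delta$. It follows that
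\begin{equation}\label{envelope}
\Pi_{z/N}\le\omega(z/N)^N\le\frac{C}{(1+z)^{8}},\qquad\mbox{and}\qquad\Pi_{z/F}\le\frac{C}{(1+z)^{8}}\ \mbox{ if }\max_iw_i\le\delta .
\end{equation}

To prove (\ref{i1}), suppose first that $\max_iw_i\le\delta$. Substitute $\theta=z/F$, and use (\ref{w4}) and $\varepsilon(zy)\le(1+z)\varepsilon(y)$. The integral is at most
$$
C\sum_iw_i\,\varepsilon(w_i)\int_0^\infty(1+z)\,\Pi_{z/F}\,dz\le C\sum_iw_i\,\varepsilon(w_i)\le C\,w(f_N).
$$
If $\max_iw_i>\delta$, then $w(f_N)\ge\delta\varepsilon(\delta)$, so a constant bound suffices. By (\ref{w3}), $\Pi_\theta U_\theta\le(b/\lambda)(\Pi_{\theta/r}-\Pi_\theta)$. As $\Pi_\theta$ decreases from $1$ to $0$, Frullani's formula bounds the integral by $1+(b/\lambda)\log r$.

Since $\Pi_\theta\le e^{-U_\theta}$, we have $\Pi_\theta(1+U_\theta)\le C\,\Pi_\theta^{1/2}$. For $\theta=z/N$, this gives
\begin{equation}\label{env2}
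\Pi_\theta(1+U_\theta)/\omega(\theta)\le C\,\omega(z/N)^{N/4}\le C(1+z)^{-2}.
\end{equation}
Together with $u(\theta)\le\theta$, this proves (\ref{i2}).

By (\ref{L2}), we have $F/N\to m$, $\max_iw_i\to0$ and $\beta\to\lambda$ in probability. Since $u(y)\sim y$ at $0$, it follows that $U_{z/N}\to mz$ and $\Pi_{z/N}\to e^{-mz}$ in probability. By (\ref{w2}),
\begin{equation}\label{env3}
N\,\Theta(z/N)\le m\,z(1+z)\,\varepsilon_N .
\end{equation}
So (\ref{i3}) follows from (\ref{envelope}) by dominated convergence. In the same way, by (\ref{env2}), $N$ times the left side of (\ref{i4}) converges to $\lambda\int_0^\infty(1-mz)e^{-mz}dz=0$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th-bias} for a weak barrier]
Under the stationary law, $\EE(\La\Pi_\theta)=0$. Take expectations in (\ref{prod}) and integrate against $d\theta/\theta$. The bounds above justify the use of Fubini's theorem. Since $-\int_0^\infty\partial_\theta\Pi_\theta\,d\theta=1$, estimates (\ref{i1}) and (\ref{decor}) give
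$$
\EE\Big((\beta-\lambda)\int_0^\infty\Pi_\theta U_\theta\,\frac{d\theta}\theta\Big)=\EE(\beta)-\lambda+o(\varepsilon_N).
$$
With (\ref{i3}) and (\ref{i4}), we obtain a formula valid for every $s>0$:
\begin{equation}\label{master}
\frac N{N-1}\,\lambda_N-\lambda=\lambda N\int_0^\infty\Theta\Big(\frac z{mN}\Big)\,e^{-z}\,\frac{dz}z+o(\varepsilon_N).
\end{equation}
It remains to expand $\Theta(y)$ as $y\to0$, with (\ref{env3}) as a dominating bound.

If $s>1$, then $\Theta(y)\sim\eta_\infty(\varphi^2)\,y^2$. The factor $N/(N-1)$ accounts for the term $-\lambda/N$ in the theorem. If $s=1$, then $\Theta(y)\sim(1-r^{-2})\,y^2\log(1/y)/\log r$ and $m=1+1/r$. If $s<1$, then (\ref{theta-H}) shows that the right side of (\ref{master}) is $\Ka(0,N)N^{-s}+o(N^{-s})$.
\end{proof}

\subsection{The law of the normalizing constant estimate}\label{sec:law}

\begin{proof}[Proof of theorem~\ref{th-law}]
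Passing to subsequences, we may assume that $\log N\to\log y$ modulo $\log r$. Suppose first that $t/N^s\to\tau\in[0,\infty[$. Put $B_t=\int_0^t(\beta_v-\lambda)dv$. The counting process $J$ has intensity $(N-1)\beta$, and $t=o(N)$. Hence
$$
\log(\Za^N_t/\Za_t)+B_t\to0\quad\mbox{in }L^2.
$$

Fix a purely imaginary $\zeta$, on which constants may now depend. Define
$$
\Psi:=-\int_0^\infty(mN\theta)^{-\zeta}\,\partial_\theta\Pi_\theta\,d\theta,\qquad|\Psi|\le1 .
$$
By lemma~\ref{lem-int}, the distribution function $z\mapsto1-\Pi_{z/(mN)}$ converges to $1-e^{-z}$ in probability. Therefore
\begin{equation}\label{psi}
\sup_{v\le N}\EE|\Psi_v-\Gamma(1-\zeta)|\to0 .
\end{equation}
Integrating by parts in each increment of $\Psi$, we get
$$
\La\Psi=-\zeta\int_0^\infty(mN\theta)^{-\zeta}\,\La\Pi_\theta\,\frac{d\theta}\theta .
$$
By (\ref{w2}), $N\Theta(\theta)\le CNu(\theta)\le CU_\theta$. So the bracket in (\ref{prod}) is at most $C(1+U_\theta)$ in absolute value. By (\ref{i2}), we may then drop both the factor $\omega(\theta)$ and the last term of (\ref{prod}), at a cost $O(1/N)$. Using (\ref{i1}), (\ref{i3}) and (\ref{theta-H}) for the other two terms, we find
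$$
\La\Psi=\zeta(\beta-\lambda)\,\Psi-\zeta\,\Ka(\zeta,N)\,N^{-s}+\mathrm{Err}.
$$
By (\ref{decor}), $\EE|\mathrm{Err}_v|$ is $o(N^{-s})$ for $v\ge\log N$, and $O(N^{-s}\log N)$ before that time. Hence $\int_0^t\EE|\mathrm{Err}_v|\,dv\to0$.

Let $\chi(v)=\EE(e^{-\zeta B_v}\Psi_v)$. Dynkin's formula and (\ref{psi}) give
$$
\chi'(v)=-\frac{\zeta\,\Ka(\zeta,N)}{\Gamma(1-\zeta)}\,N^{-s}\,\chi(v)+e_N(v)\quad\mbox{with}\quad\int_0^t|e_N(v)|\,dv\to0 .
$$
Solving this equation, and using (\ref{psi}) at times $0$ and $t$, we obtain
$$
\EE(e^{-\zeta B_t})\longrightarrow\exp\Big(-\tau\,\frac{\zeta\,\Ka(\zeta,y)}{\Gamma(1-\zeta)}\Big).
$$
L\'evy's continuity theorem gives the convergence in law, including the case $\tau=0$.

The limit is analytic on the half-plane $\mathrm{Re}\,\zeta<1+s$. By the standard theorem on analytic characteristic functions, it equals $\EE(Z^\zeta)$ there. Its value at $\zeta=1$ is $1$. For $\tau>0$ it tends to $\infty$ as $\zeta\uparrow1+s$, because $H\ge c$ and $\Gamma(-s)<0$.

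Finally, suppose that $t/N^s\to\infty$. The process $M_v=e^{\lambda v}\Za^N_vF_v/(mN)$ has zero drift. Indeed, mutation gives $F$ the drift $\kappa n_0-\lambda F$, while killings occur at rate $\kappa n_0$ and change $\Za^NF$ by $-\Za^N$ on average. So $M$ is a nonnegative supermartingale, with $\EE(M_0)=1$. For every $\tau$, uniform integrability gives
$$
\limsup_{N\to\infty}\EE\sqrt{M_t}\le\lim_{N\to\infty}\EE\sqrt{M_{\tau N^s}}=\exp\Big(-\tau\,\frac{\Ka(1/2,y)}{2\sqrt\pi}\Big).
$$
Let $\tau\to\infty$, and note that $\Za^N_t/\Za_t\le mM_t$.
\end{proof}

\subsection{The strong barrier}\label{sec:strong}

We now assume $\kappa\ge\kappa_c$, and all expectations are stationary. Set
$$
\rho:=\sqrt{b/a},\qquad\sigma:=\sqrt{ab},\qquad\alpha:=\frac{b-\kappa}\sigma\le1,\qquad\ell:=\frac{\log N}{\log\rho}.
$$
Let $\varpi=\pi$ if $\alpha<1$, and $\varpi=\pi/2$ if $\alpha=1$. Here $\lambda=a+b-2\sigma$, and we must prove that
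$$
\ell^2(\lambda_N-\lambda)\to\sigma\varpi^2.
$$
We shall apply lemma~\ref{lem-log} to functions of the form $\psi(x)=\prod_{y<x}(\rho q_y)$. Their local energy is
$$
\Ea(x)=a+b-\sigma\,(q_x+1/q_{x-1}),\quad\mbox{where $1/q_{-1}$ stands for }\alpha .
$$
The function $\psi_*(x)=\rho^x(1+(1-\alpha)x)$ has ratios $q^*_x\in[1,2-\alpha]$ and constant local energy $\lambda$.

For small $\vartheta>0$, define $\phi\in\,]0,\pi[$ by $\cot\phi=(\cos\vartheta-\alpha)/\sin\vartheta$. Put $z_\vartheta=(\pi-\phi)/\vartheta$, so that $\vartheta z_\vartheta\to\varpi$ as $\vartheta\to0$. For integers $0\le x<z_\vartheta$, let
$$
p_x:=\frac{\sin(\vartheta(x+1)+\phi)}{\sin(\vartheta x+\phi)}=\cos\vartheta+\sin\vartheta\,\cot(\vartheta x+\phi).
$$
This sequence decreases and its last term is nonpositive. It satisfies $p_x+1/p_{x-1}=2\cos\vartheta$, with the same convention at $x=0$.

Given $q\in[1/\rho,\cos\vartheta[$, let $k$ be the first index with $p_k\le q$. Then $\tan(\vartheta(z_\vartheta-k))$ lies in $]0,\sin\vartheta/(\cos\vartheta-q)]$, so that
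\begin{equation}\label{k}
z_\vartheta-(\cos\vartheta-q)^{-1}\le k<z_\vartheta .
\end{equation}
Define $\psi_{\vartheta,q}$ by taking $q_x=p_x$ for $x<k$ and $q_x=q$ for $x\ge k$. Its local energy satisfies
\begin{equation}\label{energy}
\Ea(x)=\lambda+2\sigma(1-\cos\vartheta)\quad(x<k),\qquad\Ea(x)=\lambda-\sigma(1-q)^2/q\quad(x>k),
\end{equation}
and $\Ea(k)$ lies between these two values. By induction, $1/\rho\le q_x\le q_x^*$. Hence lemma~\ref{lem-log} applies to all these functions with $K=\rho(2-\alpha)$.

\begin{proof}[Proof of theorem~\ref{th-bias} for a strong barrier]
Fix $\epsilon\in\,]0,1[$.

\emph{Step 1: the upper bound.} Take $q=1/\rho$ and $\vartheta=\varpi/((1-\epsilon)\ell)$. Then $\psi_{\vartheta,q}$ is constant beyond $k$. For large $N$, its maximum is at most $\psi_*(k)\le N^{1-\epsilon/2}$. Thus $R\le N^{-\epsilon/2}$, and (\ref{logsum}) gives $\lambda_N\le\lambda+\sigma\vartheta^2+CN^{-\epsilon/2}$. Letting $\epsilon\to0$, we get
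\begin{equation}\label{upper}
\limsup_{N\to\infty}\ell^2(\lambda_N-\lambda)\le\sigma\varpi^2 .
\end{equation}

\emph{Step 2: no particle carries much weight.} Let $R_*$ be the quantity $R$ associated with $\psi_*$. Lemma~\ref{lem-log} and (\ref{upper}) give
$$
\lambda_N\ge\lambda-2\kappa/N\quad\mbox{and}\quad\EE(R_*)\le C\ell^{-2}.
$$
For $\psi_*$ and for $\psi_{\vartheta,q}$, the largest weight is that of a particle at $\bar\xi:=\max_i\xi^i$. Since $q_x\le q_x^*$, this weight is no larger for $\psi_{\vartheta,q}$ than for $\psi_*$. So for every $\psi_{\vartheta,q}$ we have $R\le\max_iw_i\le\sqrt{R_*}$, and hence $\EE(I)\le C/\ell$.

\emph{Step 3: the rightmost particle.} Take $\vartheta=\ell^{-1/2}$ and a fixed $q\in\,]1/\rho,1[$. By (\ref{logsum}), (\ref{energy}) and step 2,
$$
\sigma\,\frac{(1-q)^2}q\;\EE\,w(]k,\infty[)\le\sigma\vartheta^2+\EE(I)+\lambda-\lambda_N\le C/\ell .
$$
So $w([0,k])\ge1/2$ with probability tending to $1$. On this event $\psi_{\vartheta,q}(\bar\xi)\le F\le2N\psi_{\vartheta,q}(k)$, which implies
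$$
\bar\xi\le k+\frac{\log(2N)}{\log(\rho q)}.
$$
Here $k\le\pi\sqrt\ell$, and $q$ can be taken arbitrarily close to $1$. Therefore
\begin{equation}\label{max}
\PP\big(\bar\xi>(1+\epsilon)\ell\big)\to0 .
\end{equation}

\emph{Step 4: the lower bound.} Take $\vartheta=\varpi/((1+3\epsilon)\ell)$ and $q=\cos\vartheta-1/(\epsilon\ell)$. By (\ref{k}), $k>(1+\epsilon)\ell$ for large $N$. The two values in (\ref{energy}) differ by at most $C_\epsilon\ell^{-2}$. Since $I\ge0$, (\ref{logsum}) gives
$$
\lambda_N\ge\lambda+2\sigma(1-\cos\vartheta)-C_\epsilon\,\ell^{-2}\,\PP(\bar\xi\ge k)-2\kappa/N .
$$
By (\ref{max}), $\liminf\ell^2(\lambda_N-\lambda)\ge\sigma\varpi^2/(1+3\epsilon)^2$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\appendix
\section*{Appendix}

\subsection*{Proof of proposition~\ref{prop-wave}}

We first recall the classical argument for $\EE(W)=1$~\cite{biggins}. The strictly concave function $\Lambda(z)=a+b-az-b/z$ equals $\lambda$ at $r$ and at $r^{1+s}$. Hence $\Lambda(r^p)>\lambda$ for $1<p<\min(2,1+s)$. By the Burkholder--Davis--Gundy inequality,
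$$
\EE|W_t-1|^p\le C_p\,\EE\sum_{v\le t}|W_v-W_{v-}|^p\le C_p\int_0^\infty e^{(\lambda-\Lambda(r^p))v}\,dv<\infty .
$$
So the martingale is uniformly integrable.

Conditioning on the first jump or split gives
$$
(a+b+\lambda)\,\omega(y)=a\,\omega(ry)+b\,\omega(y/r)+\lambda\,\omega(y)^2,
$$
which is (\ref{w1}). The first part of (\ref{w3}) follows from $\omega(ry)\le\omega(y)$. The second follows by iteration, since $u(y)\ge u(1)>0$ for $y\ge1$.

Put $\Delta(y)=u(y/r)-u(y)/r$. Since $a+b-\lambda=ar+b/r$, equation (\ref{w1}) reads
$$
b\,\Delta(y)-ar\,\Delta(ry)=\lambda\,u(y)^2 .
$$
The function $\Delta$ is bounded and $ar/b=r^{-1-s}$. Iteration therefore gives
$$
b\,\Delta(y)=\lambda\sum_{x\ge0}r^{-(1+s)x}\,u(r^xy)^2=\kappa\,\Theta(y).
$$
Moreover $u(z)^2\le z(1\wedge z)$, so $\Theta(y)\le my\,\varepsilon(y)$. This proves (\ref{w2}).

Finally, let $g(y)=1-u(y)/y$. Then $g(0+)=0$ and $g(y)-g(y/r)=r\Delta(y)/y\le C\varepsilon(y)$. Summing and using (\ref{eps}), we get $0\le g(y)\le C\varepsilon(y)$ for $y\le1$. This bound is trivial for $y\ge1$. The concavity of $-\log\omega$ and of $u$ gives
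$$
y\ge-y\,\omega'(y)/\omega(y)\ge y\,u'(y)\ge u(2y)-u(y)\ge y\,(1-2g(2y)).
$$
Thus $u(y)$ and $-y\omega'(y)/\omega(y)$ are both within $Cy\,\varepsilon(y)$ of $y$, which proves (\ref{w4}).\qed

\subsection*{Proof of proposition~\ref{prop-erg}}

Mutations alone connect all configurations. For recurrence, drive the mutations of the particle with label $i$ by a walk $Y^i$ on $\ZZ$ with rates $(a,b)$, started at $0$. Downward steps are ignored when the particle is at $0$. Fix $t$, and let $n$ be the total number of steps of the $Y^i$ in $[0,t]$. Let $\bar\xi_v$ be the largest position at time $v$, and put $x=\bar\xi_0$. We always have $\bar\xi_t\le x+n$.

Suppose that $n<x/4$ and $\bar\xi_t>x/2$. The ancestral line of a particle at $\bar\xi_t$ then stays above $n$. A label that carries this line at some time cannot reach $0$ before time $t$, so it is not killed again. The line therefore consists of at most $N$ pieces, with distinct labels. Consequently,
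$$
\bar\xi_t-x\le-(b-a)\,t+2\sum_i\sup_{v\le t}|Y^i_v+(b-a)v| .
$$
For large $x$, this inequality also holds when $\bar\xi_t\le x/2$. Since $n$ is a Poisson variable, Doob's inequality gives, uniformly over initial configurations with maximum $x$,
$$
\limsup_{x\to\infty}\EE(\bar\xi_t-x)\le-(b-a)\,t+4N\sqrt{(a+b)\,t}.
$$
The right side is negative for large $t$. Foster's criterion, applied to the chain observed at multiples of $t$, proves positive recurrence.\qed

\end{document}
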